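# What the Shape of the Support Costs a Coverage Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller samples sequentially from $N\ge2$ populations, each uniform on an unknown subset of $[0,1]$, and wants to sample the one whose support is longest. Cowan and Katehakis showed that an inferior population must be activated about $\ln n/\Delta$ times, where $\Delta$ is the logarithm of the ratio of the lengths. That bound ignores the shape of the support. We ask what the shape costs, and find that the cost is governed by the boundary. If the boundary has Minkowski dimension $\gamma\in(0,1)$ and a finite positive Minkowski content, the next term is an explicit multiple of that content times $(\ln n)^\gamma(\ln\ln n)^{1-\gamma}$. One index policy, given no information about shape, never exceeds this term. For almost every arrangement of the holes of the set, no policy with a uniform polylogarithmic guarantee improves on it. For unions of $k$ intervals, each interval costs $2\ln\ln n/\Delta$ activations, up to a term whose coefficient does not depend on $k$. The same policy is minimax optimal up to absolute constants, jointly in $n$, $k$ and $\Delta$.

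**Keywords:** Multi-armed Bandits, Upper Confidence Bound, Support Estimation, Spacings, Minkowski Content

## 1 Introduction and Summary

Let $S_1,\dots,S_N$ be Borel subsets of $[0,1]$ of positive Lebesgue measure, unknown to a controller. Each activation of bandit $i$ returns an independent point, uniform on $S_i$. Bandits are ranked by their coverage $|S_i|$. Write
$$s^*=\max_i|S_i|,\qquad \Delta_i=\ln\big(s^*/|S_i|\big).$$
For a policy $\pi$, let $T^i_\pi(n)$ count the activations of bandit $i$ in the first $n$ periods, and let $T^o_\pi(n)$ be the sum of these counts over the sub-optimal bandits.

This model was introduced by Cowan and Katehakis [4, Section 4], for finite unions of intervals with $s^*<1$. They call $\pi$ *Uniformly Fast* if $\mathbb E[T^o_\pi(n)]=o(n^\delta)$ for every $\delta>0$ and every choice of sets. They prove that such a policy satisfies
$$\liminf_n \mathbb E[T^i_\pi(n)]/\ln n\ \ge\ 1/\Delta_i \tag{1}$$
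for each sub-optimal $i$, and they attain this bound.

The right side of (1) is the same for one interval as for a million scattered pieces of the same total length. Yet to discard a bandit, the controller must show that its samples avoid part of the line, and a small hole looks like an ordinary space between neighboring samples. How many extra activations do the holes cost? Which feature of the set determines that number?

For a compact set $S$ of measure $s$, let $w_1\ge w_2\ge\cdots$ be the lengths of its *holes*, the bounded components of $\mathbb R\setminus S$. The list is padded with zeros if it is finite. Put
$$W_j=\sum_{l\ge j}w_l,\qquad v(h)=\sum_j\min(w_j,h).$$
The $h/2$-neighborhood of $S$ has measure $s+h+v(h)$. If $v(h)\sim\mathcal M h^{1-\gamma}$ as $h\to0$, with $0<\gamma<1$ and $0<\mathcal M<\infty$, then $\gamma$ and $\mathcal M$ are the Minkowski dimension and content of the boundary of $S$, measured from outside $S$. Our main result gives the optimal number of activations of such a bandit:
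$$\mathbb E[T^i(n)]=\frac{\ln n}{\Delta_i}+(1+o(1))\,\frac{(1-\gamma)^{1-\gamma}\,\mathcal M}{s^{\gamma}\,\Delta_i^{1+\gamma}}\,(\ln n)^{\gamma}(\ln\ln n)^{1-\gamma}. \tag{2}$$
The upper bound holds for every set with the given hole lengths. The lower bound holds for almost every arrangement of the holes, and for every policy satisfying the uniformity requirement of Section 2.1.

The paper proceeds as follows. Section 2 gives the inequality behind all the lower bounds, defines the policy, and shows that it attains (1) for arbitrary Borel sets. Section 3 treats a fixed number of intervals. Section 4 proves (2), in a form that does not require $\mathcal M$ to exist. Section 5 lets the number $k$ of intervals and the gap $\Delta$ vary with the horizon, and shows that the minimax cost of an inferior bandit is of order
$$\Gamma(n,k,\Delta)=\frac1\Delta\left[\ln n+k\ln\left(1+\sqrt{\frac{\ln n}{k\Delta}}\right)\right]. \tag{3}$$
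When $k\Delta\ge\ln n$, this is of order $\sqrt{k\ln n}/\Delta^{3/2}$. A bandit can therefore be discarded before most of its intervals have been visited.

The closest earlier work is [4], whose result for this model has remainder $o(\ln n)$. First-order bounds go back to Lai and Robbins [11] and Burnetas and Katehakis [3], and Ramdas [15] has characterized the reward classes on which they can be attained. Single intervals ranked by their means are treated in [5], and discrete bandits ranked by entropy in [17]. Second-order terms of size $\ln\ln n$ in classical models appear in Honda and Takemura [10] and in Garivier, Ménard and Stoltz [7]. Our uniformity requirement is adapted from [7].

Several ideas come from other fields. Shortest covers of a sample by several intervals are closely related to the excess mass statistics of [13]. Proving a lower bound for almost every parameter by averaging is Rissanen's method [16]. Rearrangements of holes were studied by Besicovitch and Taylor [1], and random ones by Hawkes [8]. The square-root rate and the second-moment argument of Section 5 have precedents in discrete uniformity testing [6, 14]. Expansion (2) resembles the one-dimensional Weyl–Berry law of Lapidus and Pomerance [12], in which length gives the first term of an eigenvalue count and Minkowski content gives the second.

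## 2 Optimality and the Structure of the Support

We write $a\asymp b$ when $a/b$ is bounded above and below by positive constants. A compact set of positive measure is *tame* if $w_j=O(j^{-1-\beta})$ for some $\beta>0$. Finite unions of closed intervals are tame.

### 2.1 The Basic Lower Bound

Being Uniformly Fast constrains a policy one instance at a time. A second-order bound must use alternatives that approach a tie as $n$ grows. We therefore call a policy *stable* if it meets the following condition.

- **Condition S:** For each $i$ and each choice of tame sets $S_l$, $l\ne i$, there is a constant $C_\pi$ such that
$$\mathbb E[T^o_\pi(n)]\le(\ln n)^{C_\pi}$$
for all $n\ge3$ and all finite unions of intervals $S_i$ with $\ln|S_i|\ge\max_{l\ne i}\ln|S_l|+1/\ln n$.

Condition S follows from any finite horizon guarantee that is polynomial in $\ln n$ and the inverse gap and does not involve the shape of the best set. It is used for the lower bounds of Sections 3 and 4 only.

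Fix a policy, a bandit $i$ and the other sets. For $x\in[0,1]^t$, let $\phi_{n,t}(x)$ be the probability that $T^i_\pi(n)\le t$ when the first $t$ outcomes of bandit $i$ are $x$. This event is decided without a further outcome of bandit $i$, so $\phi_{n,t}$ does not depend on $S_i$. A subscript on $\mathbb P$ or $\mathbb E$ will indicate the choice of $S_i$.

**Lemma 1.** *For every set $S$,*
$$\mathbb P_S\big(T^i_\pi(n)\le t\big)=|S|^{-t}\int_{S^t}\phi_{n,t}.$$
*If $t\le n/2$ and $|B|>\max_{l\ne i}|S_l|$, then*
$$\int_{B^t}\phi_{n,t}\le\frac{2|B|^t}{n}\,\mathbb E_B[T^o_\pi(n)].$$

All lemmas are proved in the Appendix.

Suppose now that $\pi$ is stable, and that the other sets are tame with largest measure $s^*<1$. Let $\mathcal B$ be the countable family of finite unions of closed rational intervals in $[0,1]$ of measure less than $s^*$. Every compact subset of $[0,1]$ of measure less than $s^*$ lies in a member of $\mathcal B$.

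For large $n$, a given $B_0\in\mathcal B$ can be enlarged to a finite union of intervals of measure $s^*e^{1/\ln n}$. Lemma 1 and Condition S then give, for all large $n$ and uniformly over $t=O(\ln n)$,
$$\int_{B_0^t}\phi_{n,t}\ \le\ (s^*)^t\,\frac{(\ln n)^{C_\pi+1}}{n}. \tag{4}$$

### 2.2 Realizing the Bounds

Given $t\ge3$ samples, let $\ell_t(j)$ be the least total length of $j$ closed intervals that cover them, single points being allowed. This is the sum of the $t-j$ smallest of the $t-1$ spacings between consecutive samples. For $1\le r\le j\le t-1$, put
$$Y_t(j,r)=\Big(1-\frac1{\ln t}\Big)\ell_t(j)+\frac1{\ln t}\,\ell_t(r).$$
In particular $Y_t(j,j)=\ell_t(j)$. Pairs with $r<j$ are needed only for the sharp constant in (2).

A superscript $0$ denotes a statistic computed from a uniform sample on $[0,1]$. The law of $Y^0_t(j,r)$ is continuous and known to the controller. Define
$$\alpha(n,t)=\frac1{n(\ln n)^2t^4},\qquad q_{n,t}(j,r)=\max\big\{x:\ \mathbb P(Y^0_t(j,r)\le x)\le\alpha(n,t)\big\}.$$

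**Policy $\pi^\star$ (UCB-SPACINGS)**

- i) Begin with three activations of every bandit.
- ii) For $n\ge3N$, activate at time $n+1$ a bandit maximizing $u_i(n,T^i_{\pi^\star}(n))$, where
$$u_i(n,t)=\min_{1\le r\le j\le t-1}\frac{Y^i_t(j,r)}{q_{n,t}(j,r)}$$
and $Y^i_t$ is computed from the first $t$ outcomes of bandit $i$.

Holes can only enlarge spacings, so $u_i$ is an upper confidence bound for $|S_i|$ whatever the shape of $S_i$. This gives the first of the next two lemmas.

**Lemma 2.** *For arbitrary Borel sets and every sub-optimal $i$,*
$$\mathbb E[T^i_{\pi^\star}(n)]\le4+\sum_{t=3}^n\mathbb P\big(u_i(n,t)\ge s^*\big).$$

**Lemma 3.** *For $x>0$,*
$$\mathbb P\big(Y^0_t(j,r)\le x\big)\le\binom tj\binom jr\binom tr(\ln t)^{j-r}\,x^{t-r}.$$

Write $s=|S_i|$, and suppose that $Y^i_t(j,r)\le s+\omega$ with $\omega\ge0$. Apply Lemma 3 at $x=(s+\omega)/s^*\le e^{-\Delta_i+\omega/s}$. It shows that $q_{n,t}(j,r)>x$, and hence that $u_i(n,t)<s^*$, as soon as
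$$(t-r)\Delta_i>\ln\frac1{\alpha(n,t)}+\frac{t\omega}s+\ln\left[\binom tj\binom jr\binom tr(\ln t)^{j-r}\right]. \tag{5}$$

If $S_i$ is compact, deleting its $j-1$ largest holes from its convex hull leaves at most $j$ intervals that cover it. Thus
$$\ell_t(j)\le s+W_j. \tag{6}$$

**Theorem 1.** *Policy $\pi^\star$ is stable. For arbitrary Borel sets and every sub-optimal $i$,*
$$\limsup_n\mathbb E[T^i_{\pi^\star}(n)]/\ln n\le1/\Delta_i .$$

**Proof.** Consider a tame sub-optimal set whose gap is at least $1/\ln n$. Take $j=r=\lceil\sqrt t\rceil$ and $\omega=W_j$. The left side of (5) is at least $t/(3\ln n)$. The right side is at most $3\ln n+Ct^{1-\beta'}$, where $C$ and $\beta'>0$ depend only on that set. So (5) holds for all $t$ beyond a fixed power of $\ln n$. Lemma 2 gives Condition S.

Now let $S_i$ be any Borel set, and fix $\eta\in(0,1/8)$. Choose a finite union of closed intervals $A$ with $|A\triangle S_i|\le\eta s$. By Hoeffding's inequality, with probability at least $1-e^{-2\eta^2t}$ at most $2\eta t$ samples fall outside $A$. Cover those samples by single points. For large $t$ and $j=\lceil3\eta t\rceil$, this gives $\ell_t(j)\le s+\eta s$.

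With $r=j$ and $\omega=\eta s$, inequality (5) holds for all large $t$ such that
$$t\big(\Delta_i-\delta(\eta)\big)>\ln n+2\ln\ln n,$$
where $\delta(\eta)=O(\eta\ln(1/\eta))$. Apply Lemma 2 and let $\eta\to0$. $\square$

## 3 The Model of Finitely Many Intervals

In this section the inferior set is a union of $k$ disjoint closed intervals, as in [4]. "Almost every" refers to Lebesgue measure on the $2k$ endpoints.

**Theorem 2.** *(a) If $S_i$ is sub-optimal and is a union of $k$ intervals, then*
$$\Delta_i\,\mathbb E[T^i_{\pi^\star}(n)]\le\ln n+(2k+6)\ln\ln n+O(1).$$

*(b) Let $\pi$ be stable, and let the other sets be tame with largest measure $s^*<1$. For every $k$ and almost every union $S_i$ of $k$ intervals with $|S_i|<s^*$,*
$$\Delta_i\,\mathbb E[T^i_{\pi}(n)]\ge\ln n+(2k-C_\pi-7)\ln\ln n-O(1).$$

The constant $C_\pi$ is that of Condition S, and does not depend on $k$.

**Proof.** (a) Take $j=r=k$ and $\omega=0$. Then (5) holds whenever
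$$(t-k)\Delta_i>\ln n+2\ln\ln n+(2k+4)\ln t,$$
and Lemma 2 gives the claim.

(b) Let $S_\theta$ be the set with endpoint vector $\theta$, and put $\Delta_\theta=\ln(s^*/|S_\theta|)$. Fix $B_0\in\mathcal B$ and a rational $\delta>0$. Let $\Theta$ consist of those $\theta$ for which $S_\theta\subset B_0$ and all components and holes of $S_\theta$ have length at least $\delta$. Countably many such $\Theta$ cover the sets in question, so it suffices to treat one.

Write
$$L=\ln n,\qquad b=2k-C_\pi-7,\qquad t(\theta)=\lfloor(L+b\ln L)/\Delta_\theta\rfloor,\qquad \rho=(\ln L)^2/L.$$
Then $t(\theta)\asymp L$ uniformly on $\Theta$. Take $n$ so large that $\rho<\delta$.

Say that a sample $x$ *fits* $\theta$ if it lies in $S_\theta$ and every endpoint is within $\rho$ of a sample point. A sample of size $t(\theta)$ from $S_\theta$ fails to fit with probability at most $2ke^{-\rho t(\theta)}=O(L^{-4})$.

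If $x$ fits $\theta\in\Theta$, each left endpoint lies within $\rho$ of the leftmost sample of its component. That sample has no sample less than $\delta$ to its left, and at most $1+1/\delta$ sample values have this property. Right endpoints are treated in the same way. Hence, for any fixed $x$, the set of $\theta\in\Theta$ that it fits has volume $O(\rho^{2k})$.

When $t=t(\theta)$ we have $|S_\theta|^{-t}\le(s^*)^{-t}nL^b$. Also, $t(\theta)$ takes $O(L)$ values. By Lemma 1, Fubini's theorem and (4),
$$\int_\Theta\mathbb P_{S_\theta}\big(T^i_\pi(n)\le t(\theta)\big)\,d\theta\le O(L^{-4})+O\big(L\cdot L^{b}\cdot\rho^{2k}\cdot L^{C_\pi+1}\big)=O(L^{-4}).$$

So the integrand exceeds $1/L$ only on a set of volume $O(L^{-3})$. These volumes are summable along $n_\nu=\lceil e^\nu\rceil$. By the Borel–Cantelli lemma, for almost every $\theta$ and all large $\nu$,
$$\mathbb E_{S_\theta}[T^i_\pi(n_\nu)]\ge t(\theta)(1-1/L)=t(\theta)-O(1).$$
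Since $T^i_\pi(n)$ is non-decreasing in $n$, passing from $n_\nu$ to general $n$ costs another $O(1)$. $\square$

## 4 The Cantor Model and Minkowski Content

We now take compact sets of measure $s>0$ with infinitely many holes, where
$$w_j\asymp j^{-1/\gamma},\qquad0<\gamma<1,\qquad s+W_1\le1. \tag{7}$$
The Smith–Volterra–Cantor set is an example, with $\gamma=1/2$. Define
$$H(t)=\sum_{j\ge1}\min\Big\{\frac{tw_j}s,\ (1-\gamma)\ln t\Big\}=\frac ts\,v\Big(\frac{(1-\gamma)s\ln t}{t}\Big).$$
The two entries of the minimum correspond to two ways of handling a hole. Ignoring it forfeits $tw_j/s$ units of log-likelihood. Specifying which spacing contains it costs $(1-\gamma)\ln t$ units.

With $J=J(t)=(t/\ln t)^\gamma$, assumption (7) gives
$$W_j\asymp j^{1-1/\gamma},\qquad v(h)\asymp h^{1-\gamma}\ \ (h\to0),\qquad H(t)\asymp J\ln t.$$
The function $H$ is increasing, and $H(t')\sim H(t)$ whenever $t'\sim t$.

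A *random arrangement* of the holes is formed by inserting them at independent uniform points $\xi_1,\xi_2,\dots$ of $[0,s]$. Explicitly,
$$z_j=\xi_j+\sum_{l:\ \xi_l<\xi_j}w_l,\qquad S_\xi=[0,s+W_1]\setminus\bigcup_j(z_j,z_j+w_j).$$
Almost surely, $S_\xi$ has measure $s$ and its hole lengths are exactly the $w_j$.

**Theorem 3.** *Assume (7) and $s<s^*$. Put $\Delta=\ln(s^*/s)$ and $t_n=\ln n/\Delta$.*

*(a) For every compact $S_i$ with this measure and these hole lengths,*
$$\Delta\,\mathbb E[T^i_{\pi^\star}(n)]\le\ln n+(1+o(1))H(t_n).$$

*(b) Let $\pi$ be stable, and let the other sets be tame with largest measure $s^*<1$. For almost every $\xi$, when $S_i=S_\xi$,*
$$\Delta\,\mathbb E[T^i_{\pi}(n)]\ge\ln n+(1-o(1))H(t_n).$$

Since $\pi^\star$ is stable, both bounds apply to it. If $v(h)\sim\mathcal Mh^{1-\gamma}$, then $w_j$ is asymptotic to a constant multiple of $j^{-1/\gamma}$ [12], so the theorem applies. In that case $H(t)\sim\mathcal M(1-\gamma)^{1-\gamma}(t/s)^\gamma(\ln t)^{1-\gamma}$, which gives (2).

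**Proof.** (a) Fix $\eta\in(0,1)$. Let $j-1$ be the number of holes longer than $(1-\gamma)s\ln t/t$, and let $r=\lceil\eta j\rceil$. Then $j\asymp J$, and
$$H(t)=tW_j/s+(j-1)(1-\gamma)\ln t.$$
By (6), we may take $\omega=W_j+W_r/\ln t$ in (5). For fixed $\eta$ we have $tW_r=O(J\ln t)$. As $t\to\infty$, therefore,
$$\frac{t\omega}s=\frac{tW_j}s+o(H(t)),\qquad\ln\binom tj\le j\ln\frac{et}j=(1-\gamma+o(1))\,j\ln t.$$
These two terms add up to at most $(1+o(1))H(t)$.

Next, $\ln\binom tr\le r\ln t\le C\eta H(t)$ for large $t$, with $C$ independent of $\eta$. The remaining terms $\ln\binom jr$, $(j-r)\ln\ln t$, $r\Delta$ and $4\ln t$ are all $o(H(t))$. Hence $u_i(n,t)<s^*$ almost surely, for every sufficiently large $t$ such that
$$t\Delta>\ln n+2\ln\ln n+(1+2C\eta)H(t).$$

Because $H(t)=o(t)$, any $t$ violating this inequality is at most $(1+o(1))t_n$. Such a $t$ therefore satisfies $t\Delta\le\ln n+(1+2C\eta+o(1))H(t_n)$. Apply Lemma 2 and let $\eta\to0$.

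(b) For $x\in[0,1]^t$, let $p(x)$ be the probability that a random arrangement $S_\xi$ contains every coordinate of $x$. Draw $\xi$, and then a sample $X$ of size $t$ from $S_\xi$. The marginal density of $X$ is $s^{-t}p(x)$. We first show that for each $\delta\in(0,1/2)$ and all large $t$,
$$\mathbb P\big(p(X)>e^{-(1-\delta)H(t)}\big)\le t^{-2}. \tag{8}$$

The main step bounds the volume of the ways in which the holes can be packed between the sample points.

**Lemma 4.** *Let $x_1,\dots,x_t$ cut $[0,s+W_1]$ into pieces of lengths $G_0,\dots,G_t$. For every $K$,*
$$p(x)\le\prod_{j=1}^K\frac1s\Big[\sum_{a=0}^t(G_a-w_j)_+-\sum_{l<j}(w_l-w_j)\Big]_+ .$$

We also need some estimates for uniform spacings, which will be used again in Section 5.

**Lemma 5.** *Let $t$ uniform points cut $[0,1]$ into pieces of lengths $U_0,\dots,U_t$. For $0<h<1$, put $m=t+1$, $\lambda=mh$ and*
$$Q(h)=\sum_a\min(U_a,h)=1-\sum_a(U_a-h)_+ .$$

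*(i) For $x>0$, the bound $\mathbb P\big(Q(h)\le1-e^{-\lambda}-d\big)\le e^{-x}$ holds for each of*
$$d=2e^{-\lambda/2}\sqrt{x/m}+x/m\qquad\text{and}\qquad d=\sqrt{\lambda^3x/m}+\lambda x/m .$$

*(ii) $\mathbb E\,Q(h)\le1-e^{-\lambda}+h$ and $\operatorname{Var}Q(h)\le2e^{-\lambda}/m$.*

The piece of length $G_a$ cut out by $X$ meets $S_\xi$ in measure $sU_a$, where the $U_a$ are uniform spacings. The non-negative differences $G_a-sU_a$ sum to $W_1$. Also $W_1-\sum_{l<j}(w_l-w_j)=v(w_j)$. So the $j$th factor in Lemma 4 is at most
$$\sum_a(U_a-w_j/s)_++v(w_j)/s. \tag{9}$$

Fix $\eta\in(0,1)$ and take $K=\lfloor J/\eta\rfloor$. For $j<\eta J$, the quantity (9) is at most $1+W_1/s\le1/s$.

For $\eta J\le j\le K$, use the first form of Lemma 5(i) with $x=3\ln t$. Outside an event of probability at most $Kt^{-3}\le t^{-2}$, the sum in (9) is at most $2e^{-tw_j/s}+6\ln t/t$ for all these $j$. Uniformly in the same range, $v(w_j)=t^{\gamma-1+o(1)}$. So (9) is at most
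$$t^{o(1)}\exp\big(-\min\{tw_j/s,\ (1-\gamma)\ln t\}\big).$$

The terms of $H(t)$ with $j<\eta J$ or $j>K$ sum to $O\big((\eta+\eta^{1/\gamma-1})J\ln t\big)$. Multiplying the $K$ factors gives
$$\ln p(X)\le-\big(1-O(\eta+\eta^{1/\gamma-1})-o(1)\big)H(t).$$
A small enough $\eta$ proves (8).

Now fix $B_0\in\mathcal B$, and set
$$t=\big\lfloor\big(\ln n+(1-2\delta)H(t_n)\big)/\Delta\big\rfloor,\qquad P_n(\xi)=\mathbf 1\{S_\xi\subset B_0\}\ \mathbb P_{S_\xi}\big(T^i_\pi(n)\le t\big).$$
For large $n$ we have $t\ge t_n$. By Lemma 1, (8) and (4),
$$
\begin{aligned}
\mathbb E\,P_n(\xi)&\le s^{-t}\int_{B_0^t}\phi_{n,t}(x)\,p(x)\,dx\\
&\le t^{-2}+e^{t\Delta-(1-\delta)H(t)}\,\frac{(\ln n)^{C_\pi+1}}n\\
&\le t^{-2}+(\ln n)^{C_\pi+1}e^{-\delta H(t_n)}=O\big((\ln n)^{-2}\big).
\end{aligned}
$$

Along $n_\nu=\lceil e^\nu\rceil$, the series $\sum_\nu\nu^{1-\gamma}P_{n_\nu}(\xi)$ thus has finite mean. Hence $P_{n_\nu}(\xi)=o(\nu^{\gamma-1})$ almost surely. For almost every $\xi$ with $S_\xi\subset B_0$, it follows that
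$$\mathbb E_{S_\xi}[T^i_\pi(n_\nu)]\ge t\big(1-P_{n_\nu}(\xi)\big)=t-o(\nu^\gamma)=t-o\big(H(t_{n_\nu})\big).$$
Monotonicity in $n$ extends this to all $n$. Finally, take the union of the exceptional null sets over $B_0\in\mathcal B$ and over a sequence $\delta\to0$. $\square$

**Remark 1.** "Almost every" cannot be replaced by "every", because a policy may be told one set $S_0$ in advance. When all samples of a bandit lie in $S_0$, lower its index to $\min\{u_i(n,t),\,|S_0|\,\alpha(n,t)^{-1/t}\}$. Under any set $S$, the new entry is in force and falls below $|S|$ with probability at most $\alpha(n,t)$. The proof of Lemma 2 still applies. The modified policy is stable, and its remainder at $S_0$ is $O(\ln\ln n)$.

## 5 Many Intervals over a Finite Horizon

Theorem 2 fixes $k$ and lets $n$ grow. In this section $n$, $k$ and $\Delta$ vary together, and $\Gamma=\Gamma(n,k,\Delta)$ is given by (3). The lower bound applies to all policies, including those that know these three numbers.

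**Theorem 4.** *There are absolute constants $c,C>0$ such that the following hold for all $n\ge3$, $k\ge1$ and $0<\Delta\le1/4$.*

*(a) If $S_i$ is a union of at most $k$ intervals and $\Delta_i\ge\Delta$, then $\mathbb E[T^i_{\pi^\star}(n)]\le C\,\Gamma$, whatever the other sets are.*

*(b) Suppose $(N-1)\Gamma\le\sqrt n$. For every policy $\pi$ there are sets, each a union of at most $k$ intervals and with every sub-optimal gap at least $\Delta$, for which $\mathbb E[T^o_\pi(n)]\ge c\,(N-1)\Gamma$.*

**Proof.** (a) The index scales with the unit of length, so we choose the unit to make $|S_i|=1$. Put $\tau=e^\Delta\le s^*$. For $3\le t\le n$, write
$$m=t+1,\qquad R=\frac m{100\,\Gamma},\qquad h=\frac\Delta{100k},\qquad\lambda=mh,\qquad\mu=\min(1,\lambda).$$
Let $\sigma^2=\lambda^3$ if $\lambda\le1$, and $\sigma^2=e^{-\lambda/2}$ otherwise.

We will show that $\mathbb P(u_i(n,t)\ge\tau)=O(R^{-2})$ once $R$ exceeds an absolute constant, which we take to be at least $100$. Summing over $t$ in Lemma 2 then proves (a).

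*Two numerical bounds.* We claim that
$$\sigma\sqrt{\frac{\ln n}m}\le\frac{\Delta\mu^2}R,\qquad\frac{\mu\ln n}m\le\frac{\Delta\mu^2}R. \tag{10}$$
Put $z=\sqrt{\ln n/(k\Delta)}$. By (3), $\lambda\ge R\ln(1+z)$, so $z\le(\lambda/R)e^{\lambda/R}$. Hence
$$\frac{m\Delta^2}{\ln n}=\frac{100\lambda}{z^2}\ge\frac{100R^2e^{-2\lambda/R}}\lambda\ge\frac{R^2\sigma^2}{\mu^4},$$
which is the first bound. For $\lambda\le1$ it reads $m\Delta^2\lambda\ge R^2\ln n$, and this implies the second. For $\lambda>1$, the second follows from $m\Delta\ge100R\ln n$.

We also have $h\le\Delta\mu^2/100$. This is immediate if $\lambda>1$. If $\lambda\le1$, it follows from $h=\mu/m$ and (10).

*A sufficient event.* For $g>0$, let $V(g)$ be the sum of the $t-1$ inner spacings of the sample, each truncated at $g$. With $\ell_t(t)=0$,
$$V(g)=\min_{1\le j\le t}\{\ell_t(j)+(j-1)g\}.$$
Suppose that a number $y$ satisfies
$$\mathbb P\big(V^0(h/\tau)\le y\big)\le\alpha(n,t). \tag{11}$$
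Then $V(h)<\tau y$ implies $u_i(n,t)<\tau$. To see this, take a minimizing $j$ and put $y'=y-(j-1)h/\tau$. Then $\ell_t(j)<\tau y'$, while (11) gives $\mathbb P(\ell^0_t(j)\le y')\le\alpha(n,t)<1$. These two facts exclude $j=t$, and they give $\ell_t(j)<\tau q_{n,t}(j,j)$.

Now $V^0(g)\ge Q(g)-2g$ and $\alpha(n,t)\ge n^{-7}$. Apply Lemma 5(i) at $h/\tau$ with $x=7\ln n$, using the second form if $\lambda\le1$ and the first otherwise. By (10), condition (11) holds with
$$y=1-e^{-\lambda/\tau}-2h/\tau-O(\Delta\mu^2/R).$$

The derivative of $a\mapsto a(1-e^{-\lambda/a})$ is $\int_0^{\lambda/a}ue^{-u}du$. On $[1,\tau]$ this is at least $\mu^2/(2e\tau^2)\ge\mu^2/9$. Since $\tau-1\ge\Delta$, we obtain for large $R$
$$\tau y\ge1-e^{-\lambda}+0.08\,\Delta\mu^2. \tag{12}$$

*The probability of that event.* Collapse the holes of $S_i$ to at most $k-1$ points, so that the sample becomes uniform on $[0,1]$. Let $Z$ count those points that have a sample within $h$ on each side. A truncated spacing is changed by the collapse only if it contains such a point, and then by at most $h$. So
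$$V(h)\le Q(h)+hZ,\qquad Z\le k,\qquad\mathbb EZ\le k\lambda^2.$$
Put $\tilde V=V(h)$ if $\lambda\le1$, and $\tilde V=Q(h)+kh$ otherwise. Then $V(h)\le\tilde V$, and Lemma 5(ii) gives
$$\mathbb E\tilde V\le1-e^{-\lambda}+h+kh\mu^2\le1-e^{-\lambda}+0.02\,\Delta\mu^2. \tag{13}$$

In both cases $\operatorname{Var}\tilde V\le2\sigma^2/m$. For $\lambda>1$ this follows from Lemma 5(ii). For $\lambda\le1$, note that $V(h)+h$ is the measure of $\bigcup_a[X_a,X_a+h]$. Resampling one point changes this measure by at most $h$. It changes it only if the old or the new point is within $h$ of another sample, which has probability at most $4th$. The Efron–Stein inequality [2] gives $\operatorname{Var}\tilde V\le2t^2h^3\le2\lambda^3/m$.

By (10), (12), (13) and Chebyshev's inequality, $\mathbb P(V(h)\ge\tau y)=O(R^{-2})$, as required.

(b) We may assume that $\mathbb E[T^o_\pi(n)]\le\sqrt n$ for all admissible sets, since otherwise the claim holds. Note that $\sqrt n\ge\Gamma\ge4\ln n$ forces $n>256$.

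Let $S_1=[0,e^{-\Delta}]$. Draw $S_2,\dots,S_N$ independently from a distribution on unions of at most $k$ intervals, all of the same measure $1-p\le e^{-2\Delta}$. For two independent draws $S,S'$, put
$$\chi(t)=\mathbb E\left[\left(\frac{|S\cap S'|}{(1-p)^2}\right)^t\right].$$
This is the integral of the square of the marginal density of $t$ samples.

Fix $i\ge2$ and condition on the other sets. Replacing $S_i$ by $[0,1]$ gives admissible sets, so Lemma 1 yields $\int\phi_{n,t}\le2/\sqrt n$ for $t\le\Gamma$. By the Cauchy–Schwarz inequality and $\phi_{n,t}^2\le\phi_{n,t}$, the probability of $T^i_\pi(n)\le t$, averaged over $S_i$, is at most $(2\chi(t)/\sqrt n)^{1/2}$.

If $\chi(t)\le n^{1/4}$, this probability is at most $2^{-1/2}$. Summing over $i$, some choice of sets then has
$$\mathbb E[T^o_\pi(n)]\ge(N-1)(t+1)/4. \tag{14}$$
We apply (14) to two distributions.

First, take $S=[0,e^{-2\Delta}]$. Then $\chi(t)=e^{2\Delta t}$, so (14) holds with $t=\lfloor\ln n/(8\Delta)\rfloor$. This settles $k=1$, where $z^2\le\Gamma\le\sqrt n$ and hence $\Gamma\le2\ln n/\Delta$.

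Second, let $k\ge2$. Put $d=k-1$ and $M=\lfloor d/(2\Delta)\rfloor$. Cut $[0,1]$ into $M$ equal cells and delete $d$ of them at random. Then $p=d/M$ satisfies $2\Delta\le p\le\min(4\Delta,1/2)$.

If $D$ cells are deleted from both $S$ and $S'$, then $|S\cap S'|=(1-p)^2+(D-dp)/M$. The variable $D$ is hypergeometric, so its moment generating function is at most that of a Binomial$(d,p)$ variable [9, Theorem 4]. With $\vartheta=t/(M(1-p)^2)\le32t\Delta/k$,
$$\ln\chi(t)\le dp\,(e^\vartheta-1-\vartheta)\le4k\Delta\,(e^\vartheta-1)^2.$$
For $t=\lfloor k\ln(1+z)/(128\Delta)\rfloor$, we have $e^\vartheta-1\le z/4$, and so $\ln\chi(t)\le\frac14\ln n$. Thus (14) holds for this $t$ too. The larger of the two bounds is at least $c(N-1)\Gamma$. $\square$

## A Appendix Proofs

**Proof of Lemma 1.** The first $t$ outcomes have density $|S|^{-t}$ on $S^t$, which gives the identity. When $S_i=B$, bandit $i$ is the only optimal one, so $T^i_\pi(n)\le t$ implies $T^o_\pi(n)\ge n/2$. Apply Markov's inequality and the identity with $S=B$. $\square$

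**Proof of Lemma 2.** Let $S$ be an optimal set, and let $u$ be its index. The distribution function $F(x)=|S\cap[0,x]|/s^*$ is non-decreasing and $1/s^*$-Lipschitz. It carries the sample to a uniform sample on $[0,1]$. Under this coupling, $Y_t(j,r)\ge s^*Y^0_t(j,r)$ for all $j,r$. There are fewer than $t^2$ pairs $(j,r)$, so $\mathbb P(u(n',t)<s^*)\le t^2\alpha(n',t)$.

Call a time $n'\ge3N$ *bad* if $u(n',t)<s^*$ for some $t\ge3$. The expected number of bad times is at most
$$\sum_{n'\ge6}\ \sum_{t\ge3}\frac1{n'(\ln n')^2\,t^2}<1.$$

Suppose $n'<n$ is not bad, and bandit $i$, with $t$ samples so far, is activated at time $n'+1$. The index is non-decreasing in its first argument, so $u_i(n,t)\ge u_i(n',t)\ge s^*$. Each value of $t$ accounts for at most one activation. Adding the three initial activations completes the proof. $\square$

**Proof of Lemma 3.** Let $I_1$ index the $t-j$ smallest inner spacings and $I_2$ the next $j-r$. Then
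$$Y^0_t(j,r)=\sum_{a\in I_1}U_a+\frac1{\ln t}\sum_{a\in I_2}U_a .$$
The number of possible pairs $(I_1,I_2)$ is $\binom{t-1}{j-1}\binom{j-1}{r-1}\le\binom tj\binom jr$.

For a fixed pair, the $t-r$ spacings involved have joint density $\frac{t!}{r!}(1-\sum u_a)_+^r\le t!/r!$. The part of the positive orthant where the displayed linear form is at most $x$ has volume $(\ln t)^{j-r}x^{t-r}/(t-r)!$. A union bound over the pairs gives the result. $\square$

**Proof of Lemma 4.** We first show that $(z_1,\dots,z_K)$ has a density bounded by $s^{-K}$. Condition on $(\xi_l)_{l>K}$, and put
$$\zeta_j=\xi_j+\sum_{l>K:\ \xi_l<\xi_j}w_l,\qquad j\le K.$$
The map $\xi_j\mapsto\zeta_j$ is increasing and does not decrease distances. So the $\zeta_j$ are independent, with densities at most $1/s$. We have
$$z_j=\zeta_j+\sum_{l\le K:\ \zeta_l<\zeta_j}w_l .$$
This map preserves the order of the coordinates, and it is a translation on each of the $K!$ regions of fixed order. It is therefore injective and preserves volume, which gives the density bound.

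If $S_\xi$ contains $x$, the intervals $(z_j,z_j+w_j)$, $j\le K$, are disjoint, lie in $[0,s+W_1]$ and avoid $x$. We bound the volume of such placements by inserting the intervals one at a time, largest first.

Given a valid placement of the first $j-1$, the valid values of $z_j$ have measure $\sum_I(|I|-w_j)_+$. Here $I$ runs over the free intervals left between the sample points and the holes already placed. Before any hole is placed, this sum equals $\sum_a(G_a-w_j)_+$. Placing a hole of length $w_l\ge w_j$, with free pieces of lengths $b$ and $b'$ on its two sides, lowers the sum by
$$(b+b'+w_l-w_j)-(b-w_j)_+-(b'-w_j)_+\ \ge\ w_l-w_j .$$
So the valid values of $z_j$ have measure at most the $j$th bracket in the statement, wherever the earlier holes lie. Fubini's theorem completes the proof. $\square$

**Proof of Lemma 5.** (i) Write $U_a=E_a/\sum_bE_b$, with $E_0,\dots,E_t$ independent standard exponentials. The sum has mean $m$ and is independent of $U$. Hence $\mathbb E[E\mid U]=mU$, and Jensen's inequality gives $\mathbb E\,\Phi(mU)\le\mathbb E\,\Phi(E)$ for every convex $\Phi$.

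In particular, for $0<\vartheta<1$,
$$\mathbb E\exp\Big(\vartheta\sum_a(mU_a-\lambda)_+\Big)\le\Big(1+\frac{e^{-\lambda}\vartheta}{1-\vartheta}\Big)^m\le\exp\Big(\frac{me^{-\lambda}\vartheta}{1-\vartheta}\Big).$$
Put $y=(e^{-\lambda/2}+\sqrt{x/m})^2$ and $1-\vartheta=e^{-\lambda/2}/\sqrt y$. Markov's inequality gives $\mathbb P(1-Q(h)\ge y)\le e^{-x}$, which is the first form.

For the second form, write $mQ(h)=m\lambda-\sum_a(\lambda-mU_a)_+$. By the same comparison, the moment generating function of the last sum is, at positive arguments, at most that of $\sum_a(\lambda-E_a)_+$. These independent terms lie in $[0,\lambda]$, have mean $\lambda-1+e^{-\lambda}$, and have second moment at most $\lambda^3/3$. Bernstein's bound on the moment generating function [2, Theorem 2.10] therefore gives
$$\mathbb P\Big(mQ(h)\le m(1-e^{-\lambda})-\sqrt{2m\lambda^3x/3}-\lambda x/3\Big)\le e^{-x}.$$

(ii) Since $\mathbb P(U_a>u)=(1-u)_+^t$, we have $\mathbb E\,Q(h)=1-(1-h)^m$. The bound on the mean follows from $e^{-\lambda}-(1-\lambda/m)^m\le\lambda^2e^{-\lambda}/m\le h$.

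For $a\ne b$,
$$\mathbb P(U_a>u,\ U_b>u')=(1-u-u')_+^t\le\mathbb P(U_a>u)\,\mathbb P(U_b>u').$$
Integrating over $u,u'>h$ shows that the variables $(U_a-h)_+$ have non-positive covariances. Therefore
$$\operatorname{Var}Q(h)\le m\,\mathbb E(U_0-h)_+^2=\frac{2(1-h)^{m+1}}{m+1}\le\frac{2e^{-\lambda}}m.\qquad\square$$
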